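# The optimal convergence rate of smooth AIMD-equivalent scheduling in distributed computing systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how fast computing nodes can settle on their shares of a constant flow of requests when their only feedback is the clearance of a common queue. For the additive increase multiplicative decrease (AIMD) policy of Vlahakis, Athanasopoulos and McLoone, the worst-case convergence factor per event is the largest backoff parameter. We determine the least worst-case factor among all decentralized, time-invariant laws that reproduce the AIMD steady states, are continuously differentiable near them, and store $d$ real numbers per node. For backoff parameters ranging over $[0,\beta]$, AIMD is optimal when $d=1$, a second number lowers the factor to $\beta/(1+\sqrt{1-\beta^2})$, and further memory gains nothing. Linear laws that attain the corresponding factor on every subrange $[0,\beta']$ can be globally stable if and only if $\beta<2/\sqrt5$. Finally, a switching rule with one more number and two counters attains the optimal asymptotic factor from every initial state, for every $\beta<1$.

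## I. Introduction

Edge computing systems divide a stream of requests among servers that exchange little information and are configured independently. A scheduler for such a system should keep queues short in steady operation. It should also restore the intended division of work quickly when a server joins or the workload changes.

Vlahakis, Athanasopoulos and McLoone [1] address this task with a variant of the AIMD algorithm of congestion control [5], [6]. Each node raises its admission rate linearly and multiplies it by a backoff parameter $\beta_i$ whenever a central batch queue empties. They prove that the resulting linear recursion is stable for any number of nodes and any tuning, and their proof bounds its spectral radius by $\max_i\beta_i$. Later work treats bounded varying workloads [2], cost-optimal tuning [3], and limits on over-scheduling [4]. The bound on the convergence factor in [4] is again $\max_i\beta_i$.

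The two objectives conflict in this scheme. Let $q(\beta)=(1+\beta)/(1-\beta)$. With a common backoff parameter and a given event rate, the time spent in the batch queue is proportional to $1/q(\beta)$, whereas the time constant is about $q(\beta)/2$ events. Scaling up the growth rates only makes events more frequent. We ask how much of this conflict is due to AIMD, and how much is forced by the requirement that every tuning must work.

To answer this, we keep the AIMD steady states and let nodes react to past events through any smooth law with $d$ real state variables. If backoff parameters may be chosen anywhere in $[\beta_-,\beta_+]$, we show that the least worst-case local convergence factor $\rho^\star$ is given by

$$
\frac{1+\rho^\star}{1-\rho^\star}=\max\Big\{q_+^{1/d},\ \sqrt{q_+/q_-}\Big\},\qquad q_\pm=q(\beta_\pm) \tag{1}
$$

(Theorems 2 and 4). The first term is the cost of limited memory, and the second is the cost of free tuning. The second also holds over finite horizons, for smooth time-varying laws with unlimited memory (Theorem 3). For $\beta_-=0$, the best time constant is therefore about $\sqrt{q_+}/2$ events. It is attained by a two-state law that each node computes from its own parameters.

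Far from equilibrium, cycles of zero length can occur, and the dynamics are no longer linear. We show that the optimal two-state law remains globally stable exactly for $\beta_+<2/\sqrt5$. Among linear two-state laws, global stability costs a factor $\sqrt2$ in the time constant as $\beta_+\to1$ (Theorems 5 and 6). A switching rule removes this loss (Theorem 7).

Jin *et al.* [7] already use history to improve the transients of TCP-friendly congestion control. The square root in (1) is the one familiar from Chebyshev iteration [8] and the heavy-ball method [9], and momentum has been applied to networks that exchange gradients or estimates [10]–[12]. Several of our tools come from this literature. The conformal mapping argument is that of gain margin theory [13], applied to optimization in [14], [15]. Bounds involving a $d$th root appear in [16], and polynomial lower bounds in [17]. We also use a common phase condition as in [18], and a multiplier of Jury–Lee type [19]. Our threshold corresponds to $q_+=9+4\sqrt5$, the condition number that limits global convergence of the heavy-ball method [20], [21]. To our knowledge, what is new is the exact value (1), its attainment by nodes that observe only clearance events, and the global analysis of the resulting schedulers.

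Sections II and III set out the notation and the model. Section IV proves the lower bounds, Section V attains them, and Section VI treats global stability. Section VII turns to resource allocation and queueing time. An example and conclusions follow in Sections VIII and IX.

## II. Notation

We write $[a]_+=\max\{a,0\}$, and $q(w)=(1+w)/(1-w)$ for complex $w\neq1$. The spectral radius of a matrix $M$ is $r(M)$, and $M$ is Schur if $r(M)<1$. Transfer functions are written in the delay variable $z$, so that $H(z)=\sum_{j\ge0}h_jz^j$. A tilde denotes deviation from equilibrium. For tunings $(\alpha_i,\beta_i)$, $i=1,\dots,n$, we put

$$
A=\sum_i\alpha_i,\qquad \bar\alpha_i=\alpha_i/A,\qquad q_i=q(\beta_i),\qquad \bar q=\sum_i\bar\alpha_iq_i .
$$

## III. Definitions and Basic Assumptions

### A. Multi-queue system

Requests enter a batch queue at a constant rate $\lambda>0$, and node $i$ admits them at rate $u_i(t)$. The $k$th cycle starts at time $t_k$ with an empty batch queue. It ends when the queue is next empty, after a period $T(k)$. Under AIMD with growth rate $\alpha_i>0$ and backoff parameter $\beta_i\in[0,1)$,

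$$
u_i(t_k+s)=v_i(k)+\alpha_is,\qquad v_i(k+1)=\beta_i\big(v_i(k)+\alpha_iT(k)\big). \tag{2}
$$

For ramps of this form, however the restart rates $v_i(k)$ are chosen,

$$
T(k)=\frac2A\Big[\lambda-\sum_iv_i(k)\Big]_+ . \tag{3}
$$

If $T(k)=0$, the queue does not refill and the nodes update again at once. We call this a *null cycle*. The formula in [1] has no positive part, and agrees with (3) near equilibrium.

In a steady state of period $\tau$, an AIMD node follows the sawtooth

$$
u_i(t_k+s)=\tfrac{\alpha_i}{2}(q_i-1)\tau+\alpha_is,\qquad 0\le s\le\tau. \tag{4}
$$

The equilibrium period is thus $T^*=2\lambda/(A\bar q)$.

### B. Admission laws and protocols

An *admission law of order $d$* has a state $x\in\mathbb R^d$ and acts by

$$
u(t_k+s)=g(x(k),s),\qquad x(k+1)=f(x(k),T(k)). \tag{5}
$$

Its rate profile need not be a ramp. We call it *AIMD-equivalent* for the tuning $(\alpha,\beta)$ if the following holds.

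**Assumption 1.**

(A1) There is a curve $\xi:(0,\infty)\to\mathbb R^d$ such that $f(\xi(\tau),\tau)=\xi(\tau)$, and $g(\xi(\tau),s)$ is the sawtooth (4) of this tuning for $0\le s\le\tau$.

(A2) The curve $\xi$ is $C^1$, and $f,g$ are $C^1$ near the points appearing in (A1).

Let $0\le\beta_-\le\beta_+<1$ with $\beta_+>0$. A *protocol of order $d$ on $[\beta_-,\beta_+]$* assigns one such law to each $\alpha>0$ and $\beta\in[\beta_-,\beta_+]$. The law depends neither on the workload nor on the other nodes. A *network* consists of a workload and finitely many nodes running their assigned laws. Its equilibrium is $x_i^*=\xi_i(T^*)$.

A law is *linear* if it uses the ramp in (2) with

$$
x(k+1)=Fx(k)+GT(k),\qquad v(k)=\tfrac\alpha2Cx(k). \tag{6}
$$

Equations (3) and (6) define the closed loop for all states. If $F,G,C$ and the initial state are entrywise nonnegative, then so are all rates. A linear protocol is *globally stable* if the equilibrium of each of its networks is globally asymptotically stable.

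### C. Convergence factor

For a law (5), define the normalized average rate

$$
y(x,T)=\frac2\alpha\int_0^1g(x,sT)\,ds .
$$

A cycle ends at the first $T$ for which $\sum_i\bar\alpha_iy_i(x_i,T)=2\lambda/A$. By (A1), $y(\xi(\tau),T)=(q(\beta)-1)\tau+T$ for $T\le\tau$. At equilibrium the first root is therefore simple, and so it is a $C^1$ function of nearby states and workloads.

Let $F=\partial_xf$, $G=\partial_Tf$ and $C=\partial_xy$, evaluated at $(\xi(T^*),T^*)$. This agrees with (6) for linear laws. The linearized network is

$$
\tilde x_i(k+1)=F_i\tilde x_i(k)+G_i\tilde T(k),\qquad \tilde T(k)=-\sum_i\bar\alpha_iC_i\tilde x_i(k). \tag{7}
$$

Denote its matrix by $J$. The *convergence factor* of a protocol is the supremum of $r(J)$ over its networks.

With each linearized law we associate

$$
D(z)=\det(I-zF),\qquad N(z)=\det\big(I-z(F-GC)\big),
$$

$$
H(z)=N(z)/D(z)=1+zC(I-zF)^{-1}G .
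$$

Differentiating (A1) in $\tau$ gives $(I-F)\xi'=G$ and $1+C\xi'=q(\beta)$. Hence $I-F+GC=(I-F)(I+\xi'C)$, and

$$
N(1)=q(\beta)D(1). \tag{8}
$$

Conversely, a linear law with Schur $F$ and $H(1)=q(\beta)$ satisfies Assumption 1, with $\xi(\tau)=(I-F)^{-1}G\tau$. For AIMD, $H(z)=q(\beta z)$.

Since $J$ is a rank-one perturbation of a block diagonal matrix, the matrix determinant lemma gives

$$
\det(I-zJ)=\Big(\prod_iD_i(z)\Big)\sum_i\bar\alpha_iH_i(z). \tag{9}
$$

## IV. Limits of Admission Control

We begin with a classical fact from function theory. It follows by applying the Schwarz lemma and Carathéodory's coefficient bound to $\sqrt R$, which has positive real part; see [22].

**Theorem 1.** *Let $R(w)=1+\sum_{j\ge1}R_jw^j$ be analytic for $|w|<1$ and take no value in $(-\infty,0]$. Then:*

*i) for $0<\rho<1$ we have $|R(\rho)|\le q(\rho)^2$, with equality only if $R(w)\equiv q(w)^2$;*

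*ii) $|R_j|\le4j$ for all $j\ge1$.*

Define

$$
\mu(\beta)=\frac{\beta}{1+\sqrt{1-\beta^2}},\qquad\text{so that}\qquad q(\mu(\beta))^2=q(\beta).
$$

We call a protocol on $[0,\beta_+]$ *uniformly optimal* if $r(J)\le\mu(\max_i\beta_i)$ in every network. Our first main result justifies this name.

**Theorem 2.**

*i) Every protocol of order $d$ on $[\beta_-,\beta_+]$ has convergence factor at least the number $\rho^\star$ in (1).*

*ii) In a uniformly optimal protocol of any order, the law for $(\alpha,\beta)$ has $H(z)=q(\mu(\beta)z)^2$ at every steady state.*

*Proof.* i) Let $\rho$ be the convergence factor. We may assume $\rho<1$. Fix $\tau>0$, and linearize the laws for $(1,\beta_+)$ and $(1,\beta_-)$ at period $\tau$. A network with $m_+$ and $m_-$ copies of these laws has $T^*=\tau$ when $\lambda=\tau(m_+q_++m_-q_-)/2$.

For two copies of one law, (9) equals $D_\pm N_\pm$. Thus each of $D_\pm,N_\pm$ is a product of $d$ factors $1-pz$ with $|p|\le\rho$. By (8),

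$$
q_+=\frac{N_+(1)}{D_+(1)}\le\frac{(1+\rho)^d}{(1-\rho)^d}.
$$

This gives the first term in (1), and shows that $\rho>0$.

For the second term, assume $q_+>q_-$ and put $R=H_+/H_-$. This function is analytic and nonzero for $|z|<1/\rho$, with $R(0)=1$ and $R(1)=q_+/q_-$. By (9), $m_+H_++m_-H_-$ has no zero in this disc for any positive integers $m_\pm$. So $R$ takes no negative rational value. Since $R$ is not constant, its image is open, and therefore misses all of $(-\infty,0]$. Theorem 1, applied to $R(w/\rho)$, gives $q_+/q_-\le q(\rho)^2$.

ii) Two copies of the law for $(\alpha,0)$ have $r(J)=0$, so that law has $D=N=H=1$. For $\beta>0$, repeat the preceding argument with the laws for $(\alpha,\beta)$ and $(\alpha,0)$, and with $\rho=\mu(\beta)$. Now $R=H$ and $R(1)=q(\rho)^2$, which is the equality case of Theorem 1. ∎

Theorem 2 concerns asymptotic rates of time-invariant laws. The second term in (1) needs neither restriction. Suppose that a network is in equilibrium with period $\tau$, and that its workload is multiplied by $1+\varepsilon$ at time $t_0$. The relative error of the $k$th period after a small step is

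$$
e(k)=\lim_{\varepsilon\to0}\frac{(1+\varepsilon)\tau-T(k)}{\varepsilon\tau}.
$$

**Theorem 3.** *Let $\beta_-<\beta_+$ and $\tau>0$, and define $\rho_0\in(0,1)$ by $q(\rho_0)^2=q_+/q_-$. Let nodes with tunings $(1,\beta_\pm)$ use*

$$
u(t_k+s)=g_k^\pm\big(T(0),\dots,T(k-1),s\big),
$$

*where the $g_k^\pm$ are any $C^1$ maps that reduce to (4) when all past periods equal $\tau$. Then, for every $k\ge0$,*

$$
\sup|e(k)|\ \ge\ \frac{2\rho_0^{\,k+1}}{1+\rho_0^{\,2k+2}}, \tag{10}
$$

*where the supremum is over networks of such nodes. Some choice of maps gives equality for all $k\ge1$.*

*Proof.* Put $\pi_k=1-e(k)$, which is $\tau^{-1}dT(k)/d\varepsilon$ at $\varepsilon=0$. The clearance condition is $\sum_i\bar\alpha_iy_i=(1+\varepsilon)\bar q\tau$. As in Section III-C, it can be differentiated, giving

$$
\pi_k+\sum_{j<k}h_{kj}(\bar q)\,\pi_j=\bar q . \tag{11}
$$

Here $h_{kj}$ is the network average of the derivative of $y_i$ in cycle $k$ with respect to $T(j)$. It is affine in the proportion of nodes of each type, and hence in $\bar q$.

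By induction, $\pi_k=\bar q\,Q_k(\bar q)$ for a polynomial $Q_k$ of degree at most $k$. Thus $e(k)$ is a polynomial in $\bar q$ of degree at most $k+1$ that equals $1$ at $0$. The least maximum modulus of such a polynomial on $[q_-,q_+]$ is the right side of (10), and a shifted Chebyshev polynomial attains it [23, Sec. 6.11]. The attainable values of $\bar q$ are dense in this interval, which proves (10).

For equality, let $Q_0=1$, and for $k\ge1$ take the $Q_k$ given by these Chebyshev polynomials. Each $Q_k$ has degree exactly $k$. Hence $1-Q_k$ is a linear combination of $Q_0,\dots,Q_{k-1}$ and $\bar qQ_{k-1}$, which yields affine functions $h_{kj}$ satisfying (11). They are realized by adding $\frac12\sum_{j<k}h_{kj}(q_\pm)(T(j)-\tau)$ to (4). ∎

## V. Optimal Admission Control

We attain (1) by connecting AIMD updates in series. For $b_1,\dots,b_d\in[0,1)$, consider the linear law

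$$
x^{(l)}(k+1)=b_l\Big(x^{(l)}(k)+2T(k)+2\sum_{j<l}x^{(j)}(k)\Big),\qquad v=\frac\alpha2\sum_{l=1}^dx^{(l)} . \tag{12}
$$

Stage $l$ maps $T+\sum_{j<l}x^{(j)}$ to $T+\sum_{j\le l}x^{(j)}$ with transfer function $q(b_lz)$. So $H(z)=\prod_lq(b_lz)$ and $D(z)=\prod_l(1-b_lz)$.

For two equal stages, we also allow a weight $\theta\in[0,1]$ on the second:

$$
\begin{aligned}
x^{(1)}(k+1)&=b\big(x^{(1)}(k)+2T(k)\big),\\
x^{(2)}(k+1)&=b\big(x^{(2)}(k)+2x^{(1)}(k)+2T(k)\big),\\
v(k)&=\tfrac\alpha2\big(x^{(1)}(k)+\theta x^{(2)}(k)\big).
\end{aligned} \tag{13}
$$

Here $H(z)=(1-\theta)q(bz)+\theta q(bz)^2$, and $b$ is determined by $H(1)=q(\beta)$. Three cases will be used.

- $\theta=0$ is AIMD, with $b=\beta$.
- $\theta=1$ is the *accelerated law*, with $b=\mu(\beta)$.
- $\theta=\frac12$ is the *damped law*, with $H(z)=q(bz)/(1-bz)$. Its parameter $b=\nu(\beta)$ solves $(1+\nu)/(1-\nu)^2=q(\beta)$.

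**Theorem 4.**

*i) For every $d\ge1$ and every range $[\beta_-,\beta_+]$, a protocol made of laws (12) has convergence factor $\rho^\star$.*

*ii) Every network of laws (13), with arbitrary parameters $\alpha_i,b_i,\theta_i$, has $r(J)\le\max_ib_i$. In particular, the accelerated laws form a uniformly optimal protocol.*

*iii) In every network of accelerated laws with $\beta_i\le\beta_+$, and with $\mu=\mu(\beta_+)$,*

$$
|e(k)|\le\frac{4q_+}{(1-\mu)^2}\,(k+1)\,\mu^{k+1}.
$$

*Proof.* Let $0\le b\le\rho$ and $|z|<1/\rho$. Then

$$
q(bz)=\frac{1-b^2|z|^2+2\mathrm ib\,\mathrm{Im}\,z}{|1-bz|^2}. \tag{14}
$$

If $\mathrm{Im}\,z\ge0$, this number has argument in $[0,\pi/2)$. Both $q(bz)$ and $q(bz)^2$ then lie in the convex set $\{w\ne0:0\le\arg w<\pi\}$. Complex conjugation covers $\mathrm{Im}\,z\le0$. We obtain the following property.

(P) A convex combination of functions $q(bz)$ and $q(bz)^2$, with arbitrary parameters $b\in[0,\rho]$, takes no value in $(-\infty,0]$ for $|z|<1/\rho$.

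i) For $d=1$, choose $b_i$ with $q(b_i)=q_i$. Then $b_i\le\rho^\star$, and (9) and (P) give $r(J)\le\rho^\star$.

For $d\ge2$, put $\Lambda=q(\rho^\star)$ and $c=\max\{1,q_+/\Lambda^2\}$. By (1), $c\le\Lambda^{d-2}$ and $c\le q_-$. Hence there is $\sigma\in[0,\rho^\star]$ with $q(\sigma)^{d-2}=c$. Since $1\le q_i/c\le\Lambda^2$, there is also $b_i\in[0,\rho^\star]$ with $q(b_i)^2=q_i/c$. Give node $i$ the law (12) with

$$
H_i(z)=q(\sigma z)^{d-2}\,q(b_iz)^2 .
$$

Then $H_i(1)=q_i$, and the first factor is common to all nodes. By (P), the right side of (9) has no zero for $|z|<1/\rho^\star$. Thus $r(J)\le\rho^\star$. Theorem 2 gives the reverse inequality for the supremum.

ii) This is immediate from (9) and (P).

iii) Let $H=\sum_i\bar\alpha_iH_i$ and $1/H(z)=\sum_js_jz^j$. Differentiating the clearance condition gives $\sum_{j\le k}h_j\pi_{k-j}=\bar q$. Therefore $\pi_k=\bar q\sum_{j\le k}s_j$, and $e(k)=\bar q\sum_{j>k}s_j$ because $H(1)=\bar q$. By (P), Theorem 1 applies to $1/H(w/\mu)$ and gives $|s_j|\le4j\mu^j$. Finally, $\sum_{j>k}j\mu^j\le(k+1)\mu^{k+1}/(1-\mu)^2$. ∎

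Theorems 2–4 have the following consequences.

1) The policy of [1] is optimal among protocols of order one, for every range.

2) When $\beta_-=0$, order two gives the factor $\mu(\beta_+)$, and no higher order does better. The accelerated law also meets (10) up to a factor that is linear in $k+1$ and independent of $n$.

3) Nodes can adopt the accelerated law one at a time. No common momentum parameter is needed, and the bound in Theorem 4 ii) never increases during the transition.

4) When $\beta_-=\beta_+$, we have $\rho^\star\to0$ as $d\to\infty$. The square-root barrier thus comes from the freedom to tune nodes differently.

**Remark 1.** For the classical trigger $\sum_iu_i=\lambda$ of [6], take $y=g(x,T)/\alpha$ and $v=\alpha Cx$. The proofs of Theorems 2 i) and 4 i) then give (1) with $q_\pm=1/(1-\beta_\pm)$. In that model, order one already allows the factor $\beta_+/(2-\beta_+)$. The optimality of AIMD in item 1) is therefore specific to the clearance trigger.

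## VI. Global Stability

We now take null cycles into account. The following criterion can be checked by each node separately.

**Theorem 5.** *Consider a network of linear AIMD-equivalent laws with Schur matrices $F_i$, and suppose that*

$$
\mathrm{Re}\big[(1-z)H_i(z)\big]>0\qquad\text{for }|z|=1,\ z\neq1, \tag{15}
$$

*for all $i$. Then the equilibrium is globally asymptotically stable, and every trajectory eventually follows (7). Condition (15) holds for AIMD and the damped law for all $\beta\in[0,1)$, and for the accelerated law when $\beta<2/\sqrt5$.*

*Proof.* Let $H=\sum_i\bar\alpha_iH_i$, and define the slack

$$
\psi(k)=T(k)+\sum_i\bar\alpha_iC_ix_i(k)-2\lambda/A,\qquad \psi(-1)=0 .
$$

By (3), $\psi(k)\ge0$, $T(k)\ge0$ and $\psi(k)T(k)=0$. By (6),

$$
\psi(k)=\sum_{j\le k}h_j\tilde T(k-j)+\phi(k),\qquad \phi(k)=\sum_i\bar\alpha_iC_iF_i^k\tilde x_i(0),
$$

and $\phi\in\ell_2$.

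On an arc around $z=1$ we have $\mathrm{Re}\,H\ge\bar q/2$. Off this arc, $\mathrm{Re}[(1-z)H]$ is bounded away from zero. So there are $\epsilon,c>0$ with $\mathrm{Re}[(1+\epsilon-z)H(z)]\ge c$ on the whole unit circle. Consider

$$
S_K=\sum_{k=0}^K\tilde T(k)\big((1+\epsilon)\psi(k)-\psi(k-1)\big).
$$

We have $\tilde T(k)\psi(k)=-T^*\psi(k)$ and $-\tilde T(k)\psi(k-1)\le T^*\psi(k-1)$, so $S_K\le0$. Let $\|\cdot\|_K$ be the $\ell_2$ norm over $0\le k\le K$. Causality, Parseval's identity and the Cauchy–Schwarz inequality give

$$
S_K\ge c\|\tilde T\|_K^2-(2+\epsilon)\|\phi\|_2\|\tilde T\|_K .
$$

Hence $\|\tilde T\|_2\le(2+\epsilon)\|\phi\|_2/c$, which is at most a constant times $\|\tilde x(0)\|$. Since each $F_i$ is Schur, this proves stability and convergence. As $T(k)\to T^*>0$, null cycles eventually stop.

To check (15), take $z=e^{\mathrm i\omega}$ with $0<\omega\le\pi$. Since $\arg(1-z)=(\omega-\pi)/2$, it suffices to show $0\le\arg H_i(z)<\pi-\omega/2$. By (14),

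$$
\arg q(bz)=\arctan\frac{2b\sin\omega}{1-b^2}\in[0,\pi/2),
$$

which settles AIMD. The identity $1-bz=(1-b)+b(1-z)$ shows that $1/(1-bz)$ has argument in $[0,(\pi-\omega)/2]$, which settles the damped law.

For the accelerated law, the required inequality is

$$
\frac{2b}{1-b^2}\,\sin\omega\,\tan\frac\omega4<1 .
$$

Now $\sin\omega\tan\frac\omega4=2\cos\frac\omega2\,(1-\cos\frac\omega2)\le\frac12$, so $b<1-b^2$ suffices. Since $\beta=2b/(1+b^2)$, this is the condition $\beta<2/\sqrt5$. ∎

The threshold is exact, and the damped law is asymptotically the best linear substitute of order two.

**Theorem 6.**

*i) A linear protocol on $[0,\beta_+]$, of any order, that is both uniformly optimal and globally stable exists if and only if $\beta_+<2/\sqrt5$.*

*ii) Let $\rho_{\rm lin}(\beta)$ be the infimum of the convergence factors of globally stable linear protocols of order two on $[0,\beta]$. As $\beta\to1$,*

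$$
1-\rho_{\rm lin}(\beta)\sim\sqrt{1-\beta},\qquad\text{whereas}\qquad 1-\mu(\beta)\sim\sqrt{2(1-\beta)} .
$$

*Proof.* We first give a test for periodic orbits. For one linear node with Schur $F$ and an integer $p\ge2$, let

$$
c_j=\sum_{m\ge0}h_{j+mp}=\frac1p\sum_{z^p=1}H(z)z^{-j},\qquad 0\le j<p . \tag{16}
$$

Suppose that $0<c_0\le c_j$ for all $j$, and put $L=2\lambda/\alpha$. Let $x(k)$ be the periodic response of (6) to the $p$-periodic input $T=(L/c_0,0,\dots,0)$. Then $T(j)+Cx(j)=Lc_j/c_0$. This equals $L$ for $j=0$ and is at least $L$ otherwise, so $T(j)=[L-Cx(j)]_+$ for every $j$. We have found a nonconstant periodic solution of (3) and (6), which rules out global stability.

i) Sufficiency follows from Theorems 4 and 5. Now let $\beta_+\ge2/\sqrt5$, and take a uniformly optimal linear protocol. By Theorem 2 and its proof, the law for $(1,\beta_+)$ has Schur $F$ and $H(z)=q(\mu z)^2$, where $\mu\ge1-\mu^2$.

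At $z=e^{2\pi\mathrm i/3}$, the argument of $H$ is

$$
\chi=2\arctan\frac{\sqrt3\,\mu}{1-\mu^2}\in[2\pi/3,\pi).
$$

For $p=3$, (16) reads $3c_j=H(1)+2|H(z)|\cos(\chi-2\pi j/3)$. The cosine is at most $-\frac12$ for $j=0$, and at least $-\frac12$ for $j=1,2$. Also $c_0\ge1$, because $h_j=4j\mu^j\ge0$ for $j\geq1$. The test gives an orbit of period three.

ii) The estimate for $\mu$ follows from its definition. Theorems 4 and 5 give $\rho_{\rm lin}(\beta)\le\nu(\beta)$, and $(1-\nu)^2=(1+\nu)/q(\beta)\sim1-\beta$.

Suppose that the matching bound fails. Then there are $\epsilon>0$ and a sequence of globally stable linear protocols of order two, with $\beta\to1$, whose factors $\rho<1$ satisfy $q(\beta)(1-\rho)^2\ge2+\epsilon$. Consider their laws for $(1,\beta)$, and write $D(z)=(1-p_1z)(1-p_2z)$. As in Theorem 2, $|1-p_l|\ge1-\rho$, and

$$
2+\epsilon\le q(\beta)D(1)=N(1)\le4 .
$$

Each $|1-p_l|$ is at least $\sqrt{2/q(\beta)}$, and their product is at most $4/q(\beta)$. Hence $p_1,p_2\to1$. The coefficients of $N$ are bounded, so along a subsequence $N(z)\to1+a_1z+a_2z^2$, with $|a_2|\le1$ and $S:=1+a_1+a_2>2$. For $z\ne1$,

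$$
H(z)\to a_2+\frac{1-a_2}{1-z}+\frac{Sz}{(1-z)^2}.
$$

The differences $c_j-c_0$ in (16) do not involve $z=1$. Up to additive constants, the $p$-periodic sequences whose transforms at the other $p$th roots of unity are $1/(1-z)$ and $z/(1-z)^2$ are $-j/p$ and $j(p-j)/(2p)$, for $0\le j<p$. Indeed, the backward difference of the first and the central second difference of the second both equal $\mathbf 1_{\{j=0\}}-1/p$. Therefore, for fixed $p$ and $1\le j<p$,

$$
c_j-c_0\to\frac{S\,j(p-j)}{2p}-\frac{(1-a_2)j}{p}-a_2 .
$$

The limit is concave in $j$. As $p\to\infty$, its values at $j=1$ and $j=p-1$ tend to $S/2-a_2>0$ and $S/2-1>0$. Fix $p$ for which both values are positive. Far enough along the sequence, $c_j>c_0$ for all $j\ne0$, and $c_0=q(\beta)/p+O(1)>0$. The test now contradicts global stability. ∎

Switching overcomes this obstruction. We combine a local and a global controller, as is done in hybrid control [24], without requiring any node to know the equilibrium.

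Node $i$ stores its state $x_i$, its restart rate $v_i$, a counter $m_i$ and a timer $\ell_i$. The last two are nonnegative integers. At the end of cycle $k$, it performs three steps.

1) It updates $x_i$ by (6).

2) If $T(k)=0$, it increases $m_i$ by one and then sets $\ell_i=m_i$. Otherwise, it replaces $\ell_i$ by $[\ell_i-1]_+$.

3) If $\ell_i>0$, it computes $v_i(k+1)$ by the AIMD rule (2). Otherwise, it sets $v_i(k+1)=\frac{\alpha_i}2C_ix_i(k+1)$.

**Theorem 7.** *Apply this rule to any network from Theorem 4 i) or ii). From every initial state, and for all initial counters and timers, only finitely many null cycles occur. The vector $\zeta$ of all $x_i$ and $v_i$ satisfies*

$$
\limsup_{k\to\infty}\|\zeta(k)-\zeta^*\|^{1/k}\le r(J).
$$

*In particular, the protocol of Theorem 4 i) then converges with factor at most $\rho^\star$ along every trajectory.*

*Proof.* Since $F_i,G_i,C_i$ and $T(k)$ are nonnegative, $C_ix_i(k)\ge C_iF_i^kx_i(0)$, which is bounded below. An AIMD update gives $v_i(k+1)\ge\beta_iv_i(k)$. So all $v_i$ are bounded below, and $T(k)$ is bounded above by (3). It follows that $\zeta(k)$ stays in a compact set $\mathcal B$.

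Call the set of nodes using (2) in step 3 the *mode*. Each mode defines a continuous map of $\zeta$ that fixes $\zeta^*$, where the period is $T^*>0$. In the empty mode, $\zeta^*$ is locally stable because $r(J)<1$. It therefore has a neighbourhood $\mathcal U$ from which this mode produces no null cycle.

The number $\Delta=\max_im_i-\min_im_i$ is constant in time. By continuity, $\zeta^*$ has a neighbourhood $\mathcal V$ from which any $\Delta$ updates, in any modes, produce no null cycle and end in $\mathcal U$.

The full mode is a network of linear laws with transfer functions $q(\beta_iz)$. By Theorem 5 it is globally asymptotically stable, and by continuity its convergence is uniform on compact sets. So there is $M\ge1$ such that any $M$ or more consecutive updates in this mode take $\mathcal B$ into $\mathcal V$.

Suppose that there are infinitely many null cycles. Choose one after which $\min_im_i\ge M$. It starts a run of at least $M$ updates in the full mode. This run must end, since otherwise the trajectory converges and null cycles stop. At its end, $\zeta\in\mathcal V$, the smallest timer equals $1$, and the largest equals $\Delta+1$. After $\Delta$ further cycles, none of them null, $\zeta\in\mathcal U$ and all timers are at most $1$. All later updates are in the empty mode and produce no null cycle, a contradiction.

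Thus null cycles stop, all timers expire, and the trajectory eventually follows (7). ∎

## VII. Resource Allocation and Queueing Time

The laws of Sections V and VI keep the AIMD ramp, so the resource allocation law of [1] applies unchanged. Let node $i$ have queue length $w_i(k)$ and service rate $\gamma_i(k)=v_i(k)+\sqrt{2\alpha_iw_i(k)}$. With $\sigma_i(k)=\sqrt{2w_i(k)/\alpha_i}$,

$$
w_i(t_k+s)=\tfrac{\alpha_i}2\big(s-\sigma_i(k)\big)^2,\qquad \sigma_i(k+1)=|\sigma_i(k)-T(k)| .
$$

Under Theorem 5 or 7, for any $\epsilon>0$ the periods eventually lie in $[T^*/2,\,T^*+\epsilon]$. From then on, $\sigma_i$ falls by at least $T^*/2$ per cycle until it enters $[0,T^*+\epsilon]$, where it stays. The queue length and the queueing time defined in [1] thus satisfy

$$
\limsup_kw_i(k)\le\frac{\alpha_i}{2}(T^*)^2,\qquad
\limsup_k\frac{w_i(k)+w_i(k+1)}{2u_i^{\rm av}(k)}\le\frac{T^*}{2q_i},
$$

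where $u_i^{\rm av}(k)\to\alpha_iq_iT^*/2$ is the average admission rate. These are the same bounds as for AIMD.

**Remark 2.** In equilibrium, the batch queue has length $As(T^*-s)/2$, so the mean time spent in it is $T^*/(6\bar q)$. Fix the period $T^*$, and require a factor at most $\rho$ on a range $[0,\beta_+]$. By (1), the least such time is $T^*/(6q(\rho))$ for AIMD, and $T^*/(6q(\rho)^2)$ over all protocols. For $\rho=0.9$, this is a nineteenfold reduction.

## VIII. Numerical Example

Consider a network in equilibrium whose nodes use (13) with common $\beta$ and $\theta$, and let one node restart from the zero state. All nodes see the same periods. The gap between its value of $v_i/\alpha_i$ and that of the others is therefore a free response of (13). The fraction left after $k$ events is $\sum_{j>k}h_j/\sum_{j>0}h_j$, which equals

$$
\beta^k,\qquad \Big(1+\frac{2(1-\nu)}{3-\nu}k\Big)\nu^k,\qquad \big(1+(1-\mu)k\big)\mu^k
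$$

for AIMD, the damped law and the accelerated law, respectively. Table I is computed from these formulas. Its first row uses the backoff parameter of the example in [1].

**Table I.** Convergence factor, with the number of events needed to reduce the gap to 1% in parentheses.

| $\beta$ | AIMD | Damped | Accelerated |
|---|---|---|---|
| 0.5 | 0.500 (7) | 0.333 (6) | 0.268 (5) |
| 0.8 | 0.800 (21) | 0.581 (12) | 0.500 (10) |
| 0.9 | 0.900 (44) | 0.701 (18) | 0.627 (14) |
| 0.99 | 0.990 (459) | 0.902 (64) | 0.868 (47) |

The counts refer to the laws without switching. In the last two rows the accelerated law is only locally stable, so the gap can close while the period keeps oscillating. For instance, $\beta=12/13$ gives $\mu=2/3$ and $(c_0,c_1,c_2)=(2953,3096,2976)/361$, which passes the test for an orbit of period three.

Acceleration also has a transient cost. After a small workload step in such a network, $|e(k)/e(0)|$ equals $\beta^k$ for AIMD and $(1+(1+\mu)k)\mu^k$ for the accelerated law. The latter peaks at $1.25$ for $\beta=0.8$, and at about $5.2$ for $\beta=0.99$.

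## IX. Conclusion

We have determined the best convergence factor of smooth decentralized schedulers that share the steady states of clearance-triggered AIMD, for every memory size and tuning range. With backoff parameters ranging down to zero, one extra state variable reduces the time constant from about $q_+/2$ to about $\sqrt{q_+}/2$ events, and no further memory helps. The accelerated law is globally stable exactly for $\beta_+<2/\sqrt5$, and switching extends its asymptotic factor to all initial states and tunings.

Our lower bounds do not cover laws that are nonsmooth at their steady states, and our convergence results assume a constant workload. We also leave open whether linear protocols of order greater than two can avoid the asymptotic factor $\sqrt2$ of Theorem 6.
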